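\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\bm}{\bar\mu}
\newcommand{\T}{^{\top}}

\begin{document}

\title{Finite-Sample Valid and Efficient Regression for $[0,1]$ Outcome Data: Giving Every Observation Its Own Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beta regression does not accept outcomes equal to zero or one. Hahn (2023) proposed retaining a single model for the mean and giving the endpoints their own precision. We study the model in which every observation has its own unknown precision, with zero precision producing the endpoints. We construct confidence intervals for individual coefficients whose coverage is guaranteed for every sample size, design and sequence of precisions. We derive the semiparametric information bound and show that the intervals and an accompanying estimator attain it, with no smoothness assumption relating precision to the predictors. We also show that ignorance of the precisions costs very little. An analyst who is told their distribution at each predictor value, up to a scale factor, can reduce the asymptotic variance by less than 2\%, whatever that distribution is. The gain over methods that use only the mean model is unbounded.
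\end{abstract}

\section{Introduction}

Beta regression (Ferrari and Cribari-Neto, 2004) is a standard tool for outcomes such as employment rates, test scores and quality-of-life indices. These outcomes often reach an endpoint of their range, where the beta likelihood breaks down. Hahn (2023) sought one regression for the expectation of $y\in[0,1]$ that would need no rescaling and would not fail through data separation. His endpoint heterogeneous model treats the endpoints as beta observations with the usual mean and a different precision. Its likelihood does not in general estimate that expectation consistently (Section \ref{sec:model3}).

In this paper we show that the idea succeeds when all $N$ observations are allowed different, unrestricted precisions. This creates an incidental parameter problem (Neyman and Scott, 1948), but the precisions can be removed exactly by conditioning (Theorem \ref{thm:pair}). The conditioning retains at least $54/55$ of the information available when their distribution is known up to scale (Theorem \ref{thm:price}). It leads to confidence intervals that are both valid in finite samples (Theorem \ref{thm:finite}) and asymptotically efficient (Theorem \ref{thm:main}).

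\section{Literature Review}

The beta distribution $B(\mu,\phi)$ with mean $\mu\in(0,1)$ and precision $\phi>0$ has PDF
\begin{equation}\label{eq:beta}
p(y|\mu,\phi)=\frac{\Gamma(\phi)}{\Gamma(\mu\phi)\Gamma(\bm\phi)}\,y^{\mu\phi-1}(1-y)^{\bm\phi-1}
\end{equation}
and variance $v/(1+\phi)$. Throughout, $\bm=1-\mu$ and $v=\mu\bm$. Classic beta regression specifies
\begin{equation}\label{eq:mean}
\logit\mu_i=x_i\T b,\qquad b\in\mathbb R^p,\quad i=1,\dots,N,
\end{equation}
and takes $\phi$ to be constant or a parametric function of predictors.

There are several ways to accommodate endpoints. One can move them into the interior (Smithson and Verkuilen, 2006), although conclusions can depend on how far they are moved (Kosmidis and Zeileis, 2024). One can augment \eqref{eq:beta} with binary models (Ospina and Ferrari, 2010; see Queiroz and Ferrari, 2026, for robust estimation) or censor an extended beta variable (Kosmidis and Zeileis, 2024). The coefficients then describe an interior or latent mean. One can also change to another parametric family (Lee et al., 2025). Hahn's Model 3 instead sets $\phi=1/\bm$ when $y=1$ and $\phi=1/\mu$ when $y=0$. In the interior, his Model 1 mixes two beta distributions with a common mean. Parametric mixtures over $\phi$ for $y\in(0,1)$ were also studied by Di Brisco et al.\ (2020) and Otto et al.\ (2026), and these are the models closest to ours. In this literature inference for $b$ is asymptotic or Bayesian and rests on a model for the precision.

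Another approach assumes only \eqref{eq:mean}. The fractional logit estimator of Papke and Wooldridge (1996) is then consistent. Finite-sample tests exist for linear regression with bounded outcomes (Gossner and Schlag, 2013). For a single bounded mean there are intervals that are also asymptotically efficient (Romano and Wolf, 2000; Ming et al., 2026). However, when only the mean is modeled, the information about $\mu$ in an observation is limited to $1/\Var(Y)$ (Chamberlain, 1987). A few endpoints can make this small.

We use several established ideas. Lindsay (1983) studied the efficiency of conditional scores in mixture models; see also van der Vaart (1996). Pinelis (2009) decomposed every centered distribution into centered two-point distributions and used this for testing. His pairing of points depends on the distribution, and Theorem \ref{thm:pair} observes that for the beta it does not depend on $\phi$. Kobayashi and Watanabe (2020) give analogous unbiased estimating equations for elliptical and gamma-type distributions. We use a growing set of moment conditions as in Newey (1988), and handle nuisance coefficients as in Berger and Boos (1994). Finally, in symmetric location problems an unknown error distribution causes no loss of information (Stein, 1956; Stone, 1975). That argument is unavailable for the skewed beta family, and its conclusion is false there. Theorem \ref{thm:price} shows that it fails by less than 2\%. To our knowledge Theorems \ref{thm:price}--\ref{thm:main} are new.

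\section{The Precision Heterogeneous Beta Distribution}

Define $B(\mu,0)$ to be the Bernoulli distribution with mean $\mu$. The moments $E(Y^k)=\mu\prod_{j=1}^{k-1}(\mu\phi+j)/(\phi+j)$ show that $B(\mu,\phi)$ is weakly continuous on $(0,1)\times[0,\infty)$. This definition is also forced by the common-mean specification. If $Y$ and its interior part both have mean $\mu$, then its endpoint part must be $B(\mu,0)$.

\begin{definition}
We say $Y$ has a precision heterogeneous beta distribution with mean $\mu$ when $Y|\phi\sim B(\mu,\phi)$ and $\phi$ has some distribution $G$ on $[0,\infty)$.
\end{definition}

Let
\[
R=R_\mu(y)=\Bigl(\frac y\mu\Bigr)^{\mu}\Bigl(\frac{1-y}{\bm}\Bigr)^{\bm},\qquad D=-\log R,\qquad L=\logit y .
\]
The function $R_\mu$ rises from 0 to 1 on $[0,\mu]$ and falls back to 0 on $[\mu,1]$. Hence $R_\mu(y)=r$ has solutions $y^-\le\mu\le y^+$, which are the two endpoints when $r=0$. Let $Q_{\mu,r}$ be the unique distribution on $\{y^-,y^+\}$ with mean $\mu$.

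\begin{theorem}\label{thm:pair}
\textup{(a)} For every $\phi\ge0$, the distribution of $Y\sim B(\mu,\phi)$ given $R$ is $Q_{\mu,R}$.

\textup{(b)} If $u(Y)$ has mean zero under $B(\mu,\phi)$ for every $\phi\ge0$, then for some function $w$ we have $u(y)=(y-\mu)w(R_\mu(y))$ at both endpoints and almost everywhere in $(0,1)$.
\end{theorem}

\begin{proof}
Part (a) is immediate for $\phi=0$. For $\phi>0$ the PDF is proportional to $R^\phi/\{y(1-y)\}$, and $dR/dy=R(\mu-y)/\{y(1-y)\}$. The joint density of $R$ and the side of $\mu$ on which $Y$ falls is therefore proportional to
\begin{equation}\label{eq:joint}
r^{\phi-1}/|y^\pm-\mu| .
\end{equation}
Probabilities proportional to $1/|y^\pm-\mu|$ give mean $\mu$, proving (a).

For (b), put $\bar u(r)=\int u\,dQ_{\mu,r}$. By \eqref{eq:joint}, the Mellin transform of $\bar u(r)\sum_\pm|y^\pm-\mu|^{-1}$ vanishes at every $\phi>0$. Thus $\bar u=0$ almost everywhere, and taking $\phi=0$ gives $\bar u(0)=0$. The equation $\bar u(r)=0$ says that $u(y)/(y-\mu)$ has the same value at $y^-$ and $y^+$.
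\end{proof}

\subsection{Information About the Mean}

Suppose now that $E(\phi)<\infty$, and write $E_\phi$ for expectation given $\phi$. If $\phi>0$ were observed, the scores for $\mu$ and $\log\phi$ would be
\[
S=\phi(L-E_\phi L),\qquad T=-\phi(D-E_\phi D).
\]
At $\phi=0$ they are $S=(Y-\mu)/v$ and $T=0$. We have
\begin{equation}\label{eq:moments}
E_\phi S^2\le \phi/v+1/v^2,\qquad E_\phi(\phi D)^2\le2\quad(\phi>0).
\end{equation}
The first bound follows from $E_\phi S^2=\phi^2\{\psi'(\mu\phi)+\psi'(\bm\phi)\}$ and the trigamma inequality $\psi'(a)\le a^{-1}+a^{-2}$. It also holds at $\phi=0$. For the second, \eqref{eq:joint} shows that the density of $D$ is $e^{-\phi d}$ times a decreasing function of $d$. So $\phi D$ is stochastically smaller than a standard exponential variable.

The conditional score and its information are
\[
S^*=E(S|Y)-E(S|R),\qquad \iota=E(S^{*2}).
\]
By Theorem \ref{thm:pair}, $Y$ and $\phi$ are independent given $R$. Writing $m=E(L|R)$ and $L^\pm=\logit y^\pm$, we obtain
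\begin{equation}\label{eq:effscore}
S^*=\begin{cases}
E(\phi|R)(L-m)=E(\phi|R)\dfrac{L^+-L^-}{y^+-y^-}\,(Y-\mu)&\text{if }0<R<1,\\[2mm]
(Y-\mu)/v&\text{if }R=0.
\end{cases}
\end{equation}
An analyst who knows $G$ apart from a scale factor has instead the efficient information
\[
\iota^\circ=\min_{c\in\mathbb R}E\bigl[E(S+cT|Y)^2\bigr].
\]
When $G$ is a point mass at $\phi>0$, $1/\iota^\circ$ is the asymptotic variance of the MLE of $\mu$ in the two-parameter beta family.

\begin{theorem}\label{thm:price}
For every $\mu\in(0,1)$ and every $G$ with finite mean,
\[
\frac1{\Var(Y)}\le\iota\le\iota^\circ\le\Bigl(1+\min\Bigl\{\frac1{54},\frac{\Var(Y)}8\Bigr\}\Bigr)\iota .
\]
\end{theorem}

The reason is that $m$ is nearly affine in $D$. Thus nearly all of the information discarded by conditioning is already lost in estimating the scale of $G$. We first make this precise.

\begin{lemma}\label{lem:affine}
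Suppose $\delta=\mu-\bm\ge0$ and put $m_0=m-\logit\mu-\delta D/v$. Then
\[
0\le m_0\le\frac{\delta}{2\mu^2}\,D\qquad\text{for }0<R<1.
\]
\end{lemma}

\begin{proof}
Let $t=(L^+-L^-)/2$, a strictly decreasing function of $R$. The equation $R_\mu(y^+)=R_\mu(y^-)$ gives $y^+/y^-=e^{2\bm t}$ and $(1-y^-)/(1-y^+)=e^{2\mu t}$. Solving,
\[
y^\pm=e^{\pm\bm t}\,\frac{\sinh\mu t}{\sinh t},\qquad 1-y^\pm=e^{\mp\mu t}\,\frac{\sinh\bm t}{\sinh t}.
\]
With $f(t)=\log\{\sinh(t)/t\}$, it follows that
\begin{equation}\label{eq:D}
D=f(t)-\mu f(\mu t)-\bm f(\bm t)
\end{equation}
and that $L^\pm=a(t)\pm t$, where $a(t)=\logit\mu+f(\mu t)-f(\bm t)$. The density of $L$ is a function of $R$, so the two sides have conditional probabilities proportional to $|dL^\pm/dt|=1\pm a'(t)$. Hence $m=a+ta'$. Substituting this and \eqref{eq:D}, and using $\delta/v=\mu/\bm-\bm/\mu$, gives
\[
m_0=\frac{\bm}{\mu}\bigl\{f(t)-f(\bm t)-\mu tf'(\bm t)\bigr\}-\frac{\mu}{\bm}\bigl\{f(t)-f(\mu t)-\bm tf'(\mu t)\bigr\}.
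\]
Both braces are Taylor remainders. Therefore
\begin{equation}\label{eq:H}
m_0=v\{H(\mu)-H(\bm)\},\qquad H(s)=t^2\int_0^1u\,f''\bigl(t(1-su)\bigr)\,du .
\end{equation}

Now $f(0)=f'(0)=0$ and $f''(t)=t^{-2}-\sinh^{-2}t>0$. The function $t^2f''(t)$ increases because $\sinh(t)/t$ does. The function $f''$ decreases because $\sinh^3t>t^3\cosh t$. This last inequality, due to Lazarevi\'c, holds because $\sinh t\cosh^{-1/3}t$ has derivative $\frac23\cosh^{2/3}t+\frac13\cosh^{-4/3}t$, which exceeds 1 by the arithmetic-geometric mean inequality.

Since $f''$ decreases, $H(\bm)\le H(\mu)\le H(1)=f(t)$. Since $t^2f''(t)$ increases and $\bm/\mu\le(1-\mu u)/(1-\bm u)\le1$, we also have $H(\bm)\ge(\bm/\mu)^2H(\mu)$. Thus
\[
0\le m_0\le vf(t)(1-\bm^2/\mu^2)=vf(t)\,\delta/\mu^2 .
\]
Convexity gives $f(st)\le sf(t)$ for $s\in[0,1]$. So \eqref{eq:D} yields $D\ge(1-\mu^2-\bm^2)f(t)=2vf(t)$, which completes the proof.
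\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:price}]
Differentiating $E_\phi Y=\mu$ gives $E\{S(Y-\mu)\}=1$. Since $E(Y|R)=\mu$, also $E\{S^*(Y-\mu)\}=1$. The first inequality follows by Cauchy--Schwarz.

Next, $E(T|Y)=E(T|R)$, and $S^*$ is orthogonal to functions of $R$. Hence
\begin{equation}\label{eq:split}
E\bigl[E(S+cT|Y)^2\bigr]=\iota+E\bigl[E(S+cT|R)^2\bigr],
\end{equation}
which gives the second inequality.

For the third we may assume $\mu\ge1/2$, by reflecting $y$ to $1-y$. Put $k=\delta/(4\mu^2)$ and choose $c=c(\mu)=\delta/v+k$. Then $E(S+cT|R,\phi)$ is zero when $\phi=0$, and otherwise equals $\phi\{m_0-kD-E_\phi(m_0-kD)\}$. Lemma \ref{lem:affine} gives $|m_0-kD|\le kD$. By Jensen's inequality and \eqref{eq:moments}, the last term of \eqref{eq:split} is at most $2k^2$, and hence at most $2k^2\Var(Y)\,\iota$.

We have $2k^2\le1/8$ because $\delta=\mu^2-\bm^2$. Also $\Var(Y)\le v$, and with $\rho=\bm/\mu\in(0,1]$,
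\[
2k^2v=\frac{\rho(1-\rho)^2}{8}\le\frac18\cdot\frac4{27}=\frac1{54}.\qedhere
\]
\end{proof}

\begin{remark}[Failure of exact adaptation]
Suppose $\mu>1/2$. By \eqref{eq:H}, $m_0$ is positive, bounded, and tends to zero as $D\to0$. It is therefore not affine in $D$. By \eqref{eq:split}, $\iota^\circ>\iota$ whenever $G$ is a point mass at some $\phi>0$.
\end{remark}

\subsection{Predictive Modeling}

Scale the predictors so that $x_i\in[-1,1]^p$. Our model is that, given all of the pairs $(x_i,\phi_i)$,
\begin{equation}\label{eq:model}
Y_i\sim B(\mu_i,\phi_i)\ \text{independently},\qquad \logit\mu_i=x_i\T b^0,\qquad\phi_i\in[0,\infty).
\end{equation}
The unobserved $\phi_i$ may be fixed or random. They may depend on the predictors and on each other.

\subsubsection{Estimation}

We start from the fractional logit estimator $\tilde b$, which maximizes the concave function
\begin{equation}\label{eq:pw}
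\sum_{i=1}^N\bigl\{Y_i\,x_i\T b-\log(1+e^{x_i\T b})\bigr\}.
\end{equation}
Set $\tilde b=0$ if there is no unique maximizer. Let $h(x,r)$ be the vector of the first $K$ monomials in the coordinates of $(x,r)$, listed by increasing total degree.

For a candidate $b$, compute $\mu_i$, $v_i$, $R_i=R_{\mu_i}(Y_i)$, $y_i^\pm$ and $h_i=h(x_i,R_i)$. Note that $\partial_\mu R=R(L-\logit\mu)$, with value zero at the endpoints. Under $Q_{\mu_i,R_i}$, the expectations of $(Y-\mu)^2$ and $(Y-\mu)\partial_\mu R$ are
\[
\sigma_i^2=(y_i^+-\mu_i)(\mu_i-y_i^-),\qquad \tau_i=R_i\sigma_i^2\,\frac{L_i^+-L_i^-}{y_i^+-y_i^-},
\]
with $\tau_i=0$ when $R_i\in\{0,1\}$. Define
\begin{gather*}
\bar g(b)=\frac1N\sum_i(Y_i-\mu_i)h_i,\qquad
\hat\Gamma=\frac1N\sum_iv_i(h_i-\tau_i\partial_rh_i)x_i\T,\qquad
\hat\Omega=\frac1N\sum_i\sigma_i^2h_ih_i\T,\\
\hat W=(\hat\Omega+K^{-1}\mathrm{Id})^{-1},\qquad
\hat A=(\hat\Gamma\T\hat W\hat\Gamma)^{\dagger}\hat\Gamma\T\hat W,\qquad
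\Delta(b)=\hat A\,\bar g(b),
\end{gather*}
where $\dagger$ denotes the Moore--Penrose inverse. All of these depend on $b$. The matrix $\hat A$ and the vectors $h_i$ depend on the outcomes only through $R_1,\dots,R_N$. Our estimator is
\[
\hat b=\begin{cases}\tilde b+\Delta(\tilde b)&\text{if }|\Delta(\tilde b)|\le N^{-1/2}\log N,\\ \tilde b&\text{otherwise.}\end{cases}
\]

\subsubsection{Confidence intervals}

Given the data and a candidate $b$, let $P^*$ denote probability for independent draws $Y_i^*\sim Q_{\mu_i,R_i}$. Put
\[
\Delta^*(b)=\frac1N\sum_i\hat Ah_i(Y_i^*-\mu_i),\qquad \pi_j(b)=P^*\bigl(|\Delta_j^*(b)|\ge|\Delta_j(b)|\bigr).
\]
When every $\mu_i=1/2$, the draws are Fisher's random sign changes. When every outcome is an endpoint, they are draws from the binary logit model. Fix $\alpha\in(0,1)$, put $\gamma=\alpha/(2N)$, and let
\[
\hat B=\Bigl\{b:\ \max_{l\le p}\Bigl|\sum_ix_{il}\{Y_i-\mu_i(b)\}\Bigr|\le\sqrt{\tfrac N2\log(2p/\gamma)}\Bigr\}.
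\]
Let $C_j$ be the smallest closed interval containing $\hat b_j$ and the $j$th coordinate of every $b\in\hat B$ with $\pi_j(b)>\alpha-\gamma$.

\begin{theorem}\label{thm:finite}
The following hold under \eqref{eq:model} for every $N$, $K$, design and sequence of precisions.
\begin{itemize}
\item[\textup{(a)}] If the predictors of the non-endpoint observations span $\mathbb R^p$, then \eqref{eq:pw} has a unique finite maximizer, however the endpoints are arranged.
\item[\textup{(b)}] For any statistic $F$ and an independent uniform variable $U$, the $p$ value
\[
P^*\{F(Y^*)>F(Y)\}+U\,P^*\{F(Y^*)=F(Y)\},
\]
computed at $b^0$, is exactly uniform.
\item[\textup{(c)}] $P(b_j^0\in C_j)\ge1-\alpha$.
\end{itemize}
\end{theorem}

\begin{proof}
The $i$th term of \eqref{eq:pw} is at most $-\min(Y_i,1-Y_i)|x_i\T b|$. Under the spanning condition the sum is strictly concave and tends to $-\infty$ as $|b|\to\infty$, proving (a).

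At $b^0$, Theorem \ref{thm:pair} shows that $P^*$ is the conditional distribution of the outcomes given all $(x_i,\phi_i,R_i)$. Part (b) is the randomized probability integral transform for this distribution.

The weights $\hat Ah_i$ are fixed under the same conditioning, so $P\{\pi_j(b^0)\le\alpha-\gamma\}\le\alpha-\gamma$. Hoeffding's inequality and a union bound give $P(b^0\notin\hat B)\le\gamma$. Adding these proves (c).
\end{proof}

We next show that this guarantee has no first-order cost. For a distribution $\Lambda$ of $(x,\phi)$, define $S^*$ by \eqref{eq:effscore} conditionally on $x$, and put
\[
\ell=vS^*x,\qquad \mathcal I=E_\Lambda(\ell\ell\T).
\]
Theorem \ref{thm:price} gives $\mathcal I\succeq E\{v^2xx\T/\Var(Y|x)\}$ in the positive semidefinite order. The right side is Chamberlain's bound for the mean model. Let $z$ be the $1-\alpha/2$ standard normal quantile.

\begin{theorem}\label{thm:main}
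Assume \eqref{eq:model} with $p$ and $b^0$ fixed. Suppose the pairs $(x_i,\phi_i)$ are independent, and possibly nonrandom. Suppose their average distribution converges weakly to a distribution $\Lambda$ with $E(\phi)<\infty$ and $E(xx\T)$ nonsingular. Let $K\to\infty$ with $\log K=o(\log N)$.
\begin{itemize}
\item[\textup{(a)}] The sequence $\sqrt N(\hat b-b^0)$ is tight, and each of its subsequential limit distributions is $\mathcal N(0,V)$ with $V\preceq\mathcal I^{-1}$. Moreover
\[
\sqrt N\sup_{s\in C_j}|s-\hat b_j|\le z\sqrt{(\mathcal I^{-1})_{jj}}+o_P(1).
\]
\item[\textup{(b)}] If the pairs all have distribution $\Lambda$, then
\[
\sqrt N(\hat b-b^0)=N^{-1/2}\sum_i\mathcal I^{-1}\ell_i+o_P(1),
\]
and $\mathcal I$ is the semiparametric information bound with $\Lambda$ unknown. The limit distribution of every regular estimator is $\mathcal N(0,\mathcal I^{-1})$ convolved with another distribution.
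\item[\textup{(c)}] In case \textup{(b)}, suppose the distribution of $x$ is known, and that of $\phi$ given $x$ is known up to a scale factor depending on $x$. The limit distribution of any regular estimator in this smaller model has second moment matrix at least $\frac{54}{55}\mathcal I^{-1}$.
\item[\textup{(d)}] Suppose \eqref{eq:model} is weakened to independence of the $(x_i,Y_i)$, with $Y_i\in[0,1]$ and $\logit E(Y_i|x_i)=x_i\T b^0$. Under the same conditions on the predictors, $\hat b-b^0=O_P(N^{-1/2}\log N)$.
\end{itemize}
\end{theorem}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

\section{Applications}

\subsection{Endpoint Heterogeneous Data}\label{sec:model3}

Consider an intercept-only model in which $\phi=0$ with probability $\epsilon\in(0,1)$ and $\phi=\phi_0>0$ otherwise. These are exactly the distributions with endpoints whose interior is beta and whose interior and overall means agree.

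Hahn's Model 3 adds $(n_1-n_0)\logit\mu$ to the interior beta log-likelihood, where $n_0$ and $n_1$ count the zeros and ones. Suppose it had stationary points $(\hat\mu,\hat\phi)$ with $\hat\mu\to\mu$ in probability. The equation for $\phi$ equates the interior average of $D$ to its expectation at $(\hat\mu,\hat\phi)$. That expectation is jointly continuous and strictly decreasing in $\phi$, so $\hat\phi\to\phi_0$. The score for $\mu$, divided by $N$, then converges to $\epsilon(2\mu-1)/v$. Thus no sequence of stationary points is consistent when $\mu\ne1/2$.

The fractional logit estimator is the sample mean, and is consistent. Applying Theorem \ref{thm:price} to the interior component gives $\iota\ge\{1+(1-\epsilon)\phi_0\}/v$, while $\Var(Y)=v(1+\epsilon\phi_0)/(1+\phi_0)$. The efficiency of our estimator relative to fractional logit is therefore
\[
\iota\Var(Y)\ge1+\epsilon(1-\epsilon)\frac{\phi_0^2}{1+\phi_0},
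\]
which is unbounded in $\phi_0$. To indicate magnitudes, take $\epsilon=4/101$ and $\log\phi_0=3.1325$ from Hahn's 2016 employment analysis. At these values fractional logit needs at least 83\% more observations for the same asymptotic accuracy. Knowing $G$ up to scale would add at most 0.25\% to our information.

\subsection{Data with Only One Kind of Endpoint}\label{sec:onesided}

Model \eqref{eq:model} requires ones and zeros to occur in the ratio $\mu:\bm$. We can relax this requirement. Fix $r_0\in(0,1)$ and replace $h(x,r)$ by $\max(r-r_0,0)^3h(x,r)$. Suppose the conditional distribution of $Y_i$ has mean $\mu_i$ and agrees with $B(\mu_i,\phi_i)$ on the central band $\{y:R_{\mu_i}(y)>r_0\}$. It may be arbitrary elsewhere. For example, it may have an atom at one and none at zero.

Observations outside the band contribute nothing to $\bar g$, $\hat\Gamma$, $\hat\Omega$ or $\Delta^*$ at $b^0$, and the coverage of $\hat B$ uses only the mean. Conditioning on the $\max(R_i,r_0)$ therefore proves Theorem \ref{thm:finite}(c) as before. Theorem \ref{thm:main}(a) also holds, with $\mathcal I$ replaced by $E\{\ell\ell\T 1(R>r_0)\}$ when this matrix is nonsingular. The only change in its proof is that Step 2 of the Appendix approximates $\ell\,1(R>r_0)$ in place of $\ell$.

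\section{Concluding Remarks}

A single regression for the expectation of $y\in[0,1]$ can be carried out without rescaling, without separate endpoint models and without any model for the precision. The resulting intervals have guaranteed coverage and attain the information bound. Their asymptotic length is within 1\% of that of an efficient Wald interval which uses the true precision distribution up to scale.

There are some limitations. The comparison in Theorem \ref{thm:main}(c) leaves the scale unknown at each $x$. An analyst who correctly assumes one value of $\phi$ across different means can also learn about $b$ from the spread of the data. Against a known $\phi$, Theorem \ref{thm:price} and \eqref{eq:moments} give only the efficiency bound $v(1+\phi)/(1+v\phi)$ at each $x$. Coverage requires the beta mixture form, at least on the band of Section \ref{sec:onesided}, although consistency does not. Our results on length are asymptotic, and we have not examined the choice of $K$ by simulation. Finally, computing $C_j$ requires a search over $\hat B$, and a fast algorithm for large $p$ remains to be found.

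\appendix
\section*{Appendix}

We prove Theorem \ref{thm:main}. The matrix $\mathcal I$ is finite by \eqref{eq:moments}. It is positive definite because $\mathcal I\succeq E(vxx\T)$. Let
\[
B_N=\{b:|b-b^0|\le N^{-1/2}\log N\}.
\]
On these balls all means lie in a fixed interval $[\varepsilon,1-\varepsilon]$. Constants $C$ do not depend on $N$ or $K$. We write $O^*(a_N)$ for a quantity that is $O_P(a_NN^\zeta)$ for every $\zeta>0$, uniformly over $b\in B_N$. Every fixed power of $K$ or $\log N$ is $O^*(1)$.

\paragraph{Step 1: smoothness up to the endpoints.}
We have $R\le2\{y(1-y)\}^\varepsilon$ and
\[
\partial_\mu^2R=R\{(L-\logit\mu)^2-1/v\},\qquad
\partial_y\partial_\mu R=\frac{R\{1+(\mu-y)(L-\logit\mu)\}}{y(1-y)}.
\]
Hence $\partial_\mu R$ and $\partial_\mu^2R$ are bounded and continuous on $[0,1]\times[\varepsilon,1-\varepsilon]$. Also $|\partial_y\partial_\mu R|\le C\{y(1-y)\}^{\varepsilon/2-1}$, so $\partial_\mu R$ is uniformly H\"older in $y$ with exponent $\varepsilon/2$.

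Since $R\ge y(1-y)$, we have $-\partial_y^2R=vR/\{y(1-y)\}^2\ge4v$. As $\partial_yR=0$ at $y=\mu$, any $s_1,s_2$ on the same side of $\mu$ satisfy
\[
|R_\mu(s_1)-R_\mu(s_2)|\ge2v(s_1-s_2)^2 .
\]
Fix an outcome $y$ and means $\mu_1\le\mu_2$, with corresponding upper points $y_1^+$ and $y_2^+$. Both points are at least $\mu_1$, and
\[
|R_{\mu_1}(y_2^+)-R_{\mu_1}(y_1^+)|\le|R_{\mu_1}(y_2^+)-R_{\mu_2}(y_2^+)|+|R_{\mu_2}(y)-R_{\mu_1}(y)|\le C|\mu_1-\mu_2|.
\]
Thus $y^+$ is H\"older in $\mu$ with exponent $1/2$, uniformly in $y$. By reflection, so is $y^-$. With $d_\pm=|y^\pm-\mu|$,
\[
\sigma^2=d_+d_-,\qquad\tau=\frac{d_+d_-}{d_++d_-}\bigl\{(\partial_\mu R)(y^+)-(\partial_\mu R)(y^-)\bigr\},
\]
and the fraction is Lipschitz in $(d_+,d_-)$.

It follows that the summands of $\hat\Gamma$ and $\hat\Omega$ are bounded by $CK^3$. They are H\"older in $b$ with constant $CK^3$ and exponent $\kappa=\varepsilon/4$. The summands of $\bar g$ and their first two derivatives in $b$ are also bounded by $CK^3$.

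\paragraph{Step 2: the moments capture the information.}
At $b^0$ put $\Gamma_N=E\hat\Gamma$ and $\Omega_N=E\hat\Omega$. By Theorem \ref{thm:pair},
\[
E\bar g=0,\qquad\Gamma_N=-E\partial_b\bar g,\qquad\Omega_N=N\Var(\bar g).
\]
Let $W_N=(\Omega_N+K^{-1}\mathrm{Id})^{-1}$ and $\mathcal I_N=\Gamma_N\T W_N\Gamma_N$.

Fix a $p$-vector $q(x,r)$ of polynomials and put $\xi=(Y-\mu)q(x,R)$. For each $(x,\phi)$, $\xi$ has mean zero when it and the distribution of $Y$ are evaluated at the same $b$. Differentiate this identity in $b$ and then integrate over $\Lambda$, as \eqref{eq:moments} permits. This gives
\begin{equation}\label{eq:bartlett}
-E_\Lambda\partial_b\xi=E_\Lambda(\xi\,vSx\T)=E_\Lambda(\xi\ell\T),
\end{equation}
where the last step uses $E(\xi|x,R)=0$.

For large $K$ we have $q=M\T h$, where the nonzero entries of $M$ do not depend on $K$. Expanding $(M-W_N\Gamma_N)\T W_N^{-1}(M-W_N\Gamma_N)\succeq0$ gives
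\[
\mathcal I_N\succeq M\T\Gamma_N+\Gamma_N\T M-M\T\Omega_NM-K^{-1}M\T M .
\]
The functions $\xi$ and $\partial_b\xi$ are bounded and continuous in $(x,y)$, and $B(\mu,\phi)$ is weakly continuous. By \eqref{eq:bartlett}, the right side therefore converges to
\[
\mathcal I-E_\Lambda\{(\ell-\xi)(\ell-\xi)\T\}.
\]
By \eqref{eq:effscore}, $\ell$ is $Y-\mu$ times a function of $(x,R)$. Polynomials are dense in $L^2$ of any finite measure on $[-1,1]^p\times[0,1]$. Apply this to the distribution of $(x,R)$ weighted by $\sigma^2$. Then $E|\ell-\xi|^2$ can be made arbitrarily small, so $\mathcal I_N\succeq\mathcal I-o(1)\mathrm{Id}$.

For large $N$ define $A_N=\mathcal I_N^{-1}\Gamma_N\T W_N$ and $V_N=A_N\Omega_NA_N\T$. Then
\begin{equation}\label{eq:VN}
A_N\Gamma_N=\mathrm{Id},\qquad V_N\preceq\mathcal I_N^{-1}\preceq\mathcal I^{-1}+o(1)\mathrm{Id}.
\end{equation}

\paragraph{Step 3: a uniform expansion.}
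Chebyshev's inequality at $b^0$ and Step 1 show that $\hat\Gamma-\Gamma_N$ and $\hat\Omega-\Omega_N$ are $O^*(N^{-\kappa/2})$. The norms of $\hat W$ and $W_N$ are at most $K$, and $\mathcal I_N^{-1}$ is bounded. Hence, with probability tending to one, $\hat\Gamma\T\hat W\hat\Gamma$ is invertible throughout $B_N$. Furthermore
\begin{equation}\label{eq:A}
A_N=O^*(1),\qquad\hat A-A_N=O^*(N^{-\kappa/2}),\qquad\hat A\hat\Omega\hat A\T-V_N=O^*(N^{-\kappa/2}).
\end{equation}
Taylor's theorem and Chebyshev's inequality similarly give
\[
\bar g(b)=\bar g(b^0)-\Gamma_N(b-b^0)+O^*(N^{-1}),
\]
where the first two terms are $O^*(N^{-1/2})$. Multiplying by $\hat A$, we obtain
\begin{equation}\label{eq:expand}
\Delta(b)=A_N\bar g(b^0)-(b-b^0)+o_P(N^{-1/2})\quad\text{uniformly on }B_N .
\end{equation}

\paragraph{Step 4: the preliminary estimator and part (d).}
Let $J(b)=N^{-1}\sum_ix_i\{Y_i-\mu_i(b)\}$, the gradient of \eqref{eq:pw} divided by $N$. Then $J(b^0)=O_P(N^{-1/2})$. The matrix $N^{-1}\sum_ix_ix_i\T$ converges in probability to a nonsingular limit. So for some $c_0>0$, with probability tending to one,
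\[
(b-b^0)\T\{J(b^0)-J(b)\}\ge c_0|b-b^0|\min(|b-b^0|,1)\quad\text{for all }b .
\]
This follows from the mean value theorem when $|b-b^0|\le1$, and from monotonicity along rays otherwise.

Consequently \eqref{eq:pw} decreases along every ray from $b^0$ outside a ball of radius $O_P(N^{-1/2})$. Thus $\tilde b-b^0=O_P(N^{-1/2})$. Since $|J(b)|\le C\sqrt{(\log N)/N}$ on $\hat B$, we also have $\hat B\subset B_N$ with probability tending to one. This step has used only the mean model. As $|\hat b-\tilde b|\le N^{-1/2}\log N$ by construction, (d) follows.

\paragraph{Step 5: part (a).}
By \eqref{eq:VN}, $A_N\bar g(b^0)=O_P(N^{-1/2})$. By \eqref{eq:expand}, $\Delta(\tilde b)=O_P(N^{-1/2})$, so the first case in the definition of $\hat b$ applies with probability tending to one. Hence
\begin{equation}\label{eq:linear}
\hat b-b^0=A_N\bar g(b^0)+o_P(N^{-1/2}),\qquad\Delta(b)=\hat b-b+o_P(N^{-1/2}),
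\end{equation}
the latter uniformly on $B_N$. The vector $\sqrt NA_N\bar g(b^0)$ has covariance $V_N$ and is a sum of independent centered terms bounded by $N^{-1/2+o(1)}$. Lindeberg's theorem, along subsequences on which $V_N$ converges, proves the first claim.

Under $P^*$, $\sqrt N\Delta_j^*(b)$ is a sum of independent centered terms bounded by $O^*(N^{-1/2})$. Its variance is $\omega^2(b)=(\hat A\hat\Omega\hat A\T)_{jj}$. By \eqref{eq:VN} and \eqref{eq:A}, $\omega^2(b)\le(\mathcal I^{-1})_{jj}+o_P(1)$ uniformly on $B_N$.

Fix $\eta>0$ and consider any $b\in B_N$ with $\sqrt N|\Delta_j(b)|\ge z\omega(b)+\eta$. If $\omega^2(b)\le\alpha\eta^2/2$, Chebyshev's inequality gives $\pi_j(b)\le\alpha/2\le\alpha-\gamma$. Otherwise the Berry--Esseen theorem gives
\[
\pi_j(b)\le2\bigl\{1-\Phi\bigl(z+\eta/\omega(b)\bigr)\bigr\}+O^*(N^{-1/2}).
\]
With probability tending to one, this is below $\alpha-\gamma$ for all such $b$, because $\omega(b)$ is bounded and $\gamma\to0$. Every accepted $b\in\hat B$ therefore has $\sqrt N|\Delta_j(b)|<z\omega(b)+\eta$. Since $\eta$ is arbitrary, \eqref{eq:linear} completes the proof of (a).

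\paragraph{Step 6: part (b).}
Now every pair has distribution $\Lambda$. Write $g=(Y-\mu)h(x,R)$. By \eqref{eq:bartlett}, $E(A_Ng\ell\T)=A_N\Gamma_N=\mathrm{Id}$. Therefore
\[
0\preceq\Var(A_Ng-\mathcal I^{-1}\ell)=V_N-\mathcal I^{-1}\preceq o(1)\mathrm{Id}.
\]
Together with \eqref{eq:linear}, this gives the stated expansion.

For the lower bound we use three published facts.
\begin{itemize}
\item A family with continuously differentiable root density and finite, continuous Fisher information is differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6).
\item This property is retained when part of the data is unobserved, and the score becomes its conditional expectation given the observed data (Bickel et al., 1993, Proposition A.5.5).
\item Suppose a parameter is pathwise differentiable relative to a convex cone of scores, with a gradient in the closed linear span of that cone. Then every regular limit distribution is a convolution of the centered normal distribution having the gradient's covariance with another distribution (van der Vaart, 1998, Theorem 25.20).
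\end{itemize}
Let $P_b$ be the distribution of $(x,Y)$ with coefficient $b$ and with $\Lambda$ fixed. The first two facts, \eqref{eq:moments} and dominated convergence show that $P_b$ is differentiable in quadratic mean, with score $\dot\ell=vE(S|x,Y)x$.

Take $u\in\mathbb R^p$ and a finite sum $q(x,r)=\sum_{k\ge0}a_k(x)r^k$, where the $a_k$ are polynomials that are nonnegative on $[-1,1]^p$. For $s\ge0$ consider the distribution proportional to
\[
\{1+sq(x,R)\}\,dP_{b^0+su},
\]
with $R$ evaluated at $b^0+su$. Multiplying $B(\mu,\phi)$ by $R^k$ gives $E_\phi(R^k)$ times $B(\mu,\phi+k)$. Hence this distribution belongs to our model, has coefficient $b^0+su$, and has finite mean precision.

Since $q$ is bounded and smooth in $b$, the path is differentiable in quadratic mean with score $u\T\dot\ell+q-Eq$. These scores form a convex cone. Every polynomial is a difference of two admissible $q$, so the closed linear span of the cone contains all centered square-integrable functions of $(x,R)$. In particular it contains the components of $\ell=\dot\ell-E(\dot\ell|x,R)$. Finally,
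\[
E\bigl\{\mathcal I^{-1}\ell\,(u\T\dot\ell+q-Eq)\bigr\}=u,
\]
which is the derivative of the coefficient along the path. Thus $\mathcal I^{-1}\ell$ is the required gradient. Its covariance is $\mathcal I^{-1}$, proving (b).

\paragraph{Step 7: part (c).}
Let $c(\mu)$ be the constant chosen in the proof of Theorem \ref{thm:price}, extended by $c(\mu)=-c(1-\mu)$. It is continuous in $\mu$ and does not depend on $G$. Write $\mu_b(x)$ for the mean under coefficient $b$. Draw $(x,\phi)$ from $\Lambda$, and give $Y$ the beta distribution with mean $\mu_b(x)$ and precision
\[
\phi\exp\bigl[c(\mu_{b^0}(x))\{\mu_b(x)-\mu_{b^0}(x)\}\bigr].
\]
This $p$-parameter family lies in the model of part (c). As in Step 6, it is differentiable in quadratic mean, with score $vE(S+cT|x,Y)x$ at $b^0$. The proof of Theorem \ref{thm:price}, applied conditionally on $x$, shows that its Fisher information lies between $\mathcal I$ and $\frac{55}{54}\mathcal I$. The convolution theorem for this family proves (c). \qed

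\end{document}
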